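\documentclass[10pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hq}{\widehat{q}}
\newcommand{\cm}{c_{\max}}
\newcommand{\cb}{\bar{c}}
\newcommand{\cin}{c_{\mathrm{in}}}
\newcommand{\cout}{c_{\mathrm{out}}}

\title{Message-Passing on Hypergraphs from One Identity:\\ Sparse Updates, Error Bounds and Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Message-Passing for a hypergraph block model involves one factor for every possible hyperedge, observed or not. A theorem of Ruggeri, Lonardi and De Bacco states that, in their model, all unobserved factors reduce to a single external field. Here we give a short proof, made of linearity of expectation, one two-sided inequality and a double count. It applies to every fixed point, general normalizations and hyperedges of any size. It also gives an explicit error, which is $O(\log N/N)$ on $N$ nodes for the standard normalization. The same identity replaces the dynamic program and the auxiliary lemmas of the original work, and yields the stability threshold of the uninformative fixed point in a few lines. This threshold agrees with the published criterion on uniform hypergraphs and corrects it when sizes are mixed.
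\end{abstract}

\section{Introduction}

Communities summarize how the units of a network are organized, and the stochastic block model is the usual setting in which to ask when they can be found. For sparse graphs, Decelle \emph{et al.}~\cite{decelle} studied this question through Message-Passing (MP). They observed that a node sends almost the same message, its marginal, to all of its non-neighbors. Missing edges then act as one external field, which makes MP fast and opens the way to locating the detectability transition.

Hypergraphs make this reduction more delicate. A node can belong to exponentially many missing hyperedges, so an error that is small for each of them need not be small in total. MP equations were derived for uniform hypergraphs by Angelini \emph{et al.}~\cite{angelini} and for non-uniform ones by Chodrow \emph{et al.}~\cite{chodrow}. Closest to this paper, Ruggeri, Lonardi and De Bacco~\cite{rld} introduced a model whose hyperedge probabilities are sums of pairwise affinities. Their Theorem~1 gives the reduced equations for hyperedges of arbitrary size, and from it they deduce a stability criterion. Their proof makes four successive approximations inside sums over label configurations, and does not bound the accumulated error.

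More recently, Li \emph{et al.}~\cite{li} carried the method of~\cite{rld} over to another block model. Fernandez, Stephan and Zhu~\cite{fsz} proved by spectral methods that two communities can be weakly recovered once the signal-to-noise ratios of the different hyperedge sizes sum to more than one, as conjectured in~\cite{chodrow}.

In this work, we give a simpler proof of Theorem~1 of~\cite{rld}. We first compute each hyperedge message exactly, by linearity of expectation, and divide out the part that does not depend on the receiving node's label. What remains is a sum of nonnegative terms, one for each other node of the hyperedge. A \emph{relative} error on such terms is preserved under summation, so a single inequality handles all missing hyperedges, whatever their number and size.

The comparison of messages with marginals is due to~\cite{decelle}. The double count is in~\cite{rld}, and the identity we start from occurs there as an intermediate line of Appendix~F. Our contribution is to apply it before any approximation. This also removes the need for the dynamic program of~\cite[Appendix~D.1]{rld}, and for the two lemmas and the derivative calculation of~\cite[Appendix~F.2]{rld}.

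Finally, we revisit the stability criterion of~\cite{rld}. We recover it for uniform hypergraphs. For mixed sizes we show that it is false as written, and prove the corrected version, which has the additive form known from~\cite{chodrow,fsz}.

\section{The hypergraph stochastic block model}

We use the model of~\cite{rld}. Let $V=\{1,\dots,N\}$, and let $\Omega$ consist of the subsets of $V$ with between $2$ and $D$ elements, where $D\le N$. The nodes receive independent labels $t_i\in[K]$ with distribution $n$. Given the labels, each $e\in\Omega$ belongs to the set $E$ of observed hyperedges independently, with probability
\begin{equation}
\frac{\pi_e}{\kappa_{|e|}},\qquad\text{where}\quad \pi_e=\sum_{j<k\in e}p_{t_jt_k}.
\end{equation}
Here $p=c/N$ is a symmetric matrix with nonnegative entries, and the $\kappa_d>0$ are normalizing constants. We write $A_e$ for the indicator of $e\in E$, and set $\partial i=\{f\in\Omega:i\in f\}$ and $\deg i=|\partial i\cap E|$. We also define
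\begin{equation}
\cm=\max_{a,b}c_{ab},\qquad
\delta=\max_{e,t}\frac{\pi_e}{\kappa_{|e|}},\qquad
C'=\sum_{d=2}^D\binom{N-2}{d-2}\frac{1}{\kappa_d},\qquad
C=\sum_{d=2}^D\binom{N-2}{d-2}\frac{d}{\kappa_d}.
\end{equation}

The model is \emph{sparse} if $\cm=O(1)$, $\delta=O(1/N)$ and $C=o(N)$. The first two conditions are those of~\cite[Section~2]{rld}. The third makes precise the sparsity requirement of~\cite[Appendix~A]{rld} on the average degree, which is of order $C$. The \emph{standard normalization} $\kappa_d=\binom d2\binom{N-2}{d-2}$ gives $\delta\le\cm/N$, $C'<2$ and $C=O(\log D)$, so it is sparse for bounded $c$ and every $D\le N$.

\section{Inference}

\subsection{Message-Passing (MP)}

Messages and marginals are probability distributions on $[K]$, which we treat as column vectors. For $e\in\Omega$ and $i\in e$, the sum-product equations of the model are
\begin{align}
q_{i\to e}(t_i)&\propto n_{t_i}\prod_{f\in\partial i\setminus e}\hq_{f\to i}(t_i),\label{eq:mp1}\\
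\hq_{e\to i}(t_i)&\propto\sum_{t_j:\,j\in e\setminus i}
\Big(\frac{\pi_e}{\kappa_{|e|}}\Big)^{A_e}\Big(1-\frac{\pi_e}{\kappa_{|e|}}\Big)^{1-A_e}
\prod_{j\in e\setminus i}q_{j\to e}(t_j),\label{eq:mp2}\\
q_i(t_i)&\propto n_{t_i}\prod_{f\in\partial i}\hq_{f\to i}(t_i).\label{eq:mp3}
\end{align}
The following is Theorem~1 of~\cite{rld}, with a remainder $r_i$ that quantifies the phrase ``to leading order in $N$''.

\begin{theorem}\label{th:main}
Let $\delta\le1/2$, and take any $E\subseteq\Omega$ and any solution of \eqref{eq:mp1}--\eqref{eq:mp3}. Define the external field
\begin{equation}\label{eq:field}
h(a)=\frac{C'}{N}\sum_{j\in V}\sum_{b\in[K]}c_{ab}\,q_j(b).
\end{equation}
Then, for all $i\in V$ and $e\in\partial i\cap E$,
\begin{align}
q_{i\to e}(t_i)&\propto n_{t_i}\Big(\prod_{f\in(\partial i\cap E)\setminus e}\hq_{f\to i}(t_i)\Big)\exp\big(-h(t_i)-r_i(t_i)\big),\label{eq:red1}\\
\hq_{e\to i}(t_i)&\propto\sum_{t_j:\,j\in e\setminus i}\pi_e\prod_{j\in e\setminus i}q_{j\to e}(t_j),\label{eq:red2}\\
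q_i(t_i)&\propto n_{t_i}\Big(\prod_{f\in\partial i\cap E}\hq_{f\to i}(t_i)\Big)\exp\big(-h(t_i)-r_i(t_i)\big),\label{eq:red3}
\end{align}
where
\begin{equation}\label{eq:error}
\|r_i\|_\infty\le 6\delta\,C'\cm+\delta\deg i+\frac{C'\cm}{N}.
\end{equation}
If $E$ is drawn from a sparse model, then with probability at least $1-1/N$ this bound is $O\big((C+\log N)/N\big)=o(1)$ for all nodes at once.
\end{theorem}

The proof is in Appendix~\ref{app:mp}, and the routine degree estimate behind the last sentence is in Appendix~\ref{app:degree}. Deleting $r_i$ gives exactly the equations of~\cite{rld}, and changes each normalized entry of \eqref{eq:red1} and \eqref{eq:red3} by a factor between $\exp(-2\|r_i\|_\infty)$ and $\exp(2\|r_i\|_\infty)$. For the standard normalization this factor is $1+O(\log N/N)$, even when $D=N$. Zero entries in $c$ or in the messages are allowed, and no tree assumption is made.

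\subsection{Hyperedge messages in closed form}

The sum in \eqref{eq:red2} is the expectation of $\pi_e$ when $t_i$ is fixed and the other labels are independent. Each term of $\pi_e$ involves two labels. Hence, for any distributions $m_j$ on $[K]$,
\begin{equation}\label{eq:identity}
\boxed{\;\sum_{t_j:\,j\in e\setminus i}\pi_e\prod_{j\in e\setminus i}m_j(t_j)
=\sum_{j\in e\setminus i}(p\,m_j)(t_i)+\sum_{j<k\in e\setminus i}m_j^{\top}p\,m_k.\;}
\end{equation}
Both sums on the right are nonnegative, and the second does not depend on $t_i$. This is the only sum over label configurations that we need.

The identity also evaluates \eqref{eq:red2} without recursion. Take $m_j=q_{j\to e}$ and $s_i=\sum_{j\in e\setminus i}m_j$. The right-hand side of \eqref{eq:identity} equals
\[
(p\,s_i)(t_i)+\frac12\Big(s_i^\top p\,s_i-\sum_{j\in e\setminus i}m_j^\top p\,m_j\Big).
\]
Each sum over $e\setminus i$ is a sum over $e$ with one term removed. All $|e|$ messages leaving $e$ therefore cost $O(K^2|e|)$ operations together, which is the cost of a single message in~\cite[Appendix~D.1]{rld}.

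\section{Phase transition}

\subsection{Stability of the uninformative fixed point}

Following~\cite{decelle,rld}, assume that all $n_a>0$ and that $cn=\cb\,\mathbf 1$ for a constant $\cb>0$. With $m_j=n$, the right-hand side of \eqref{eq:identity} is $\binom{|e|}{2}\cb/N$. Thus a node of any community lies on average in
\begin{equation}\label{eq:kd}
k_d=\binom{N-1}{d-1}\binom d2\frac{\cb}{N\kappa_d}
\end{equation}
observed hyperedges of size $d$.

Consider the reduced equations, that is, \eqref{eq:field}--\eqref{eq:red3} with $r_i=0$. Write $q_{j\to f}=n+\epsilon_{j\to f}$, where the entries of $\epsilon_{j\to f}$ sum to zero. Then $n^\top c\,\epsilon_{j\to f}=0$, and \eqref{eq:identity} gives
\begin{equation}\label{eq:perturbed}
\hq_{f\to i}(a)\propto1+\frac{1}{\cb\binom{|f|}{2}}\Big[\sum_{j\in f\setminus i}(c\,\epsilon_{j\to f})(a)+\sum_{j<k\in f\setminus i}\epsilon_{j\to f}^\top\,c\,\epsilon_{k\to f}\Big].
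\end{equation}
At $\epsilon=0$ this is constant in $a$, and so is $h=C'\cb$ when all $q_j=n$. Hence $q_{i\to e}=q_i=n$, $\hq_{e\to i}=1/K$ is a fixed point.

As in~\cite{decelle,rld}, we perturb the messages and keep $h$ at this value, since a single marginal enters it with weight $O(C'/N)$. Insert \eqref{eq:perturbed} into \eqref{eq:red1}. The normalizing constant has no linear term, again because $n^\top c\,\epsilon_{j\to f}=0$. To first order, therefore,
\begin{equation}\label{eq:linear}
\epsilon_{i\to e}=\sum_{f\in(\partial i\cap E)\setminus e}\binom{|f|}{2}^{-1}\sum_{j\in f\setminus i}T\epsilon_{j\to f},
\qquad T^{ab}=n_a\Big(\frac{c_{ab}}{\cb}-1\Big),
\end{equation}
where the $-1$ has no effect on zero-sum vectors. We have recovered Proposition~1 and the transition matrix of~\cite{rld}.

The stability analysis of~\cite{rld} assumes that neighborhoods are trees. We work in the same setting, and specify the tree as the Galton--Watson hypertree with mean degrees $k_d$ (see~\cite{pal,fsz} for its relation to block models). Every node has independent $\mathrm{Poisson}(k_d)$ numbers of child hyperedges of sizes $d=2,\dots,D$, and each such hyperedge brings $d-1$ new nodes. The nodes $v$ at depth $\ell$ receive i.i.d.\ centered perturbations $\epsilon_v$, independent of the tree, whose covariance is finite and nondegenerate on zero-sum vectors. Let $\epsilon_0$ be the response at the root under \eqref{eq:linear}, and let $\lambda$ be an eigenvalue of $T$ of largest modulus.

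\begin{proposition}\label{prop:stability}
As $\ell\to\infty$, we have $\E\|\epsilon_0\|^2=\Theta\big((S\lambda^2)^\ell\big)$, where
\begin{equation}\label{eq:S}
S=\sum_{d=2}^Dk_d\,(d-1)\binom d2^{-2}.
\end{equation}
The perturbations thus decay if $S\lambda^2<1$ and grow exponentially if $S\lambda^2>1$.
\end{proposition}

The proof is in Appendix~\ref{app:stability}. In the benchmark with $n_a=1/K$, diagonal affinities $\cin$ and off-diagonal affinities $\cout$, we have $\lambda=(\cin-\cout)/(K\cb)$, and the instability condition reads
\begin{equation}
|\cin-\cout|>K\cb/\sqrt S.
\end{equation}
For graphs $S\to\cb$ as $N\to\infty$, which gives the Kesten--Stigum bound of~\cite{decelle}.

\subsection{The effect of mixed hyperedge sizes}

Equation~(29) of~\cite{rld} states the stability condition as $S'\lambda^2<1$, with
\begin{equation}\label{eq:Sprime}
S'=d_0\,(F-1)\exp\Big(-2\,\E\log\binom{|f|}{2}\Big).
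\end{equation}
Here $d_0=\sum_dk_d$ is the average degree, $f$ is a uniformly chosen observed hyperedge, and $F=\E|f|$. If all hyperedges have the same size, then $S'=S$, and Proposition~\ref{prop:stability} proves that criterion.

For mixed sizes the two differ, for two reasons. A path in the tree meets large hyperedges more often than a uniform draw does. Moreover, the variance is governed by the arithmetic mean of the squared path weights, whereas \eqref{eq:Sprime} uses a geometric mean. Appendix~\ref{app:examples} gives examples where $S'\lambda^2<1$ predicts the wrong phase, in both directions.

For the standard normalization, $k_d\to\cb/(d-1)$ as $N\to\infty$, and in this limit
\begin{equation}\label{eq:Sstandard}
S=\cb\sum_{d=2}^D\binom d2^{-2}<\Big(\frac{4\pi^2}{3}-12\Big)\cb<1.16\,\cb.
\end{equation}
Larger hyperedges do enlarge the unstable region, as argued in~\cite{rld}, but they raise $S$ by less than $16\%$ in total.

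\section{Conclusion}

Since hyperedge probabilities are sums over pairs, every hyperedge message has a closed form. Starting from it, we obtained the sparse MP equations of~\cite{rld} with an explicit error, a direct formula for their evaluation, and their linearization. These results concern the MP equations themselves. Whether MP marginals approximate the true posterior, and whether recovery is impossible in the stable region, are separate questions that we have not addressed.

\appendix

\section{Degrees and sparsity}\label{app:degree}

Given the labels, $\deg i$ is a sum of independent Bernoulli variables with total mean at most
\[
\sum_{d=2}^D\binom{N-1}{d-1}\binom d2\frac{\cm}{N\kappa_d}=\frac{N-1}{N}\cdot\frac{\cm C}{2}.
\]
Hence $\E\,2^{\deg i}\le\exp(\cm C/2)\le2^{\cm C}$. By Markov's inequality and a union bound,
\begin{equation}\label{eq:degree}
\max_i\deg i\le\cm C+2\log_2N\qquad\text{with probability at least }1-1/N.
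\end{equation}

Some restriction on degrees is necessary for $r_i$ to be negligible. Take $D=2$, $\kappa_2=1$ and $c=\left(\begin{smallmatrix}3&2\\2&1\end{smallmatrix}\right)$, so that $h(1)-h(2)=1$ whatever the marginals. A node $i$ adjacent to all others has no missing edges, and so $r_i(1)-r_i(2)=-1$.

\section{Message-Passing derivations: proof of Theorem~\ref{th:main}}\label{app:mp}

Equation \eqref{eq:red2} is \eqref{eq:mp2} with $A_e=1$. For the rest, fix a node $i$. Inequalities between vectors are meant entrywise.

\paragraph{The exact field.}
Let $f\in\partial i\setminus E$. By \eqref{eq:identity}, the right-hand side of \eqref{eq:mp2} for $\hq_{f\to i}(a)$ is $1-v_f-u_f(a)$, where
\[
u_f=\frac1{\kappa_{|f|}}\sum_{j\in f\setminus i}p\,q_{j\to f}\ge0
\]
and $v_f\ge0$ does not depend on $a$. We have $v_f+u_f(a)\le\delta$, since this is an average of $\pi_f/\kappa_{|f|}$. Dividing by $1-v_f$ gives
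\begin{equation}\label{eq:g}
\hq_{f\to i}(a)\propto\exp(-g_f(a)),\qquad g_f(a)=\int_{v_f}^{v_f+u_f(a)}\frac{dx}{1-x}.
\end{equation}
So \eqref{eq:mp1} and \eqref{eq:mp3} are exactly \eqref{eq:red1} and \eqref{eq:red3}, with $r_i=\sum_{f\in\partial i\setminus E}g_f-h$.

\paragraph{The inequality.}
For every $f\in\partial i$, put
\[
w_f=\frac1{\kappa_{|f|}}\sum_{j\in f\setminus i}p\,q_j.
\]
By \eqref{eq:identity} with $m_j=q_j$, we have $0\le w_f\le\delta$. If $f\notin E$ and $j\in f$, then \eqref{eq:mp1}--\eqref{eq:mp3} say that $q_j$ is obtained by multiplying the entries of $q_{j\to f}$ by numbers in $[1-\delta,1]$ and normalizing. Hence $(1-\delta)q_j\le q_{j\to f}\le(1-\delta)^{-1}q_j$. As $p\ge0$ and the integrand in \eqref{eq:g} lies in $[1,(1-\delta)^{-1}]$, it follows that
\begin{equation}\label{eq:sandwich}
(1-\delta)\,w_f\le g_f\le(1-\delta)^{-2}\,w_f\le(1+6\delta)\,w_f,
\end{equation}
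where the last step uses $\delta\le1/2$.

\paragraph{The double count.}
Each $j\ne i$ lies together with $i$ in $\binom{N-2}{d-2}$ sets of size $d$. Therefore
\[
\sum_{f\in\partial i}w_f=C'\sum_{j\ne i}p\,q_j=h-C'p\,q_i\le C'\cm,
\]
and so
\[
r_i=\sum_{f\in\partial i\setminus E}(g_f-w_f)\;-\sum_{f\in\partial i\cap E}w_f\;-\;C'p\,q_i.
\]
By \eqref{eq:sandwich}, the first term is at most $6\delta\,C'\cm$ in absolute value. The second is at most $\delta\deg i$, and the third at most $C'\cm/N$. This proves \eqref{eq:error}. The last sentence of the theorem follows from \eqref{eq:degree} and $C'\le C/2$. \qed

\section{Phase transition: derivations and examples}

\subsection{Proof of Proposition~\ref{prop:stability}}\label{app:stability}

For a node $v$ at depth $\ell$, let $\mu_v$ be the product of $\binom{|f|}{2}^{-1}$ over the hyperedges $f$ on its path to the root. Iterating \eqref{eq:linear} gives $\epsilon_0=\sum_v\mu_vT^\ell\epsilon_v$. The $\epsilon_v$ are independent centered copies of one vector $\epsilon$, so
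\begin{equation}\label{eq:variance}
\E\big[\|\epsilon_0\|^2\,\big|\,\text{tree}\big]=W_\ell\;\E\|T^\ell\epsilon\|^2,\qquad W_\ell=\sum_v\mu_v^2.
\end{equation}
A node has on average $k_d(d-1)$ children through hyperedges of size $d$, independently of earlier generations. Hence $\E W_\ell=S^\ell$. The matrix $T$ is diagonalizable, being $\operatorname{diag}(n)$ times a symmetric matrix, and its range consists of zero-sum vectors. By nondegeneracy of the covariance, $\E\|T^\ell\epsilon\|^2=\Theta(\lambda^{2\ell})$. \qed

\subsection{Counterexamples for mixed sizes}\label{app:examples}

Take the standard normalization with $N\to\infty$, and two equal communities. The number of hyperedges of size $d$ is proportional to $k_d/d$, so their fraction is $\frac{D}{D-1}\cdot\frac1{d(d-1)}$. Writing $H_m$ for the harmonic numbers, we get $d_0=\cb H_{D-1}$ and $F=\frac{D}{D-1}H_{D-1}$.

\begin{enumerate}
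\item Let $D=3$, so that $S=\frac{10}{9}\cb$ and $S'=\frac{5\sqrt3}{8}\cb$. For $(\cin,\cout)=(17,10)$ we have $\cb\lambda^2=49/54$, and
\[
S'\lambda^2=\frac{245\sqrt3}{432}<1<\frac{245}{243}=S\lambda^2.
\]
The criterion of~\cite{rld} predicts decay, but the perturbations grow.

\item Let $(\cin,\cout)=(3,1)$, so that $\cb\lambda^2=1/2$. By \eqref{eq:Sstandard}, $S\lambda^2<0.58$ for every $D$. As $D\to\infty$, both $d_0$ and $F$ diverge while $\E\log\binom{|f|}2$ stays bounded, so $S'\to\infty$. For large $D$ the criterion of~\cite{rld} predicts growth, but the perturbations decay.
\end{enumerate}

These discrepancies are not caused by averaging over the tree, as a standard branching-process argument shows. The sequence $M_\ell=W_\ell/S^\ell$ is a nonnegative martingale, so it converges almost surely. When $S\lambda^2<1$, the conditional variance \eqref{eq:variance} therefore tends to zero almost surely.

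When $S\lambda^2>1$ we have $S>1$, because $T$ agrees on zero-sum vectors with the column-stochastic matrix $\operatorname{diag}(n)\,c/\cb$, and so $|\lambda|\le1$. Since $\mu_v\le1$,
\[
\E(M_{\ell+1}-M_\ell)^2=\operatorname{Var}(W_1)\,S^{-2\ell-2}\;\E\sum_v\mu_v^4\le\operatorname{Var}(W_1)\,S^{-\ell-2}.
\]
Thus $M_\ell$ is bounded in $L^2$ and its limit has mean one. With positive probability, \eqref{eq:variance} then grows like $(S\lambda^2)^\ell$.

\end{document}
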